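# A Short Convergence Proof for Heterogeneous Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional regression data often contain latent sub-populations. The mixture of principal fitted components (mixPFC) of Yan, Zhang and Mai (2025) estimates a dimension-reduction subspace for each of them. Their main theorem states that a group-penalized EM algorithm converges geometrically to statistical precision without sample splitting. We give a short proof whose only concentration tool is the scalar Bernstein inequality. It also removes a factor $\log n$ from the rate.

The original statement assumes that the clusters are separated on average over the design, whereas its proof uses separation at every design point. With one fitting function the two conditions are equivalent, and we prove the theorem as stated. With several, we prove it under a condition weaker than the pointwise one, and show by example that average separation is not enough.

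## 1. Introduction

Sufficient dimension reduction seeks a low-dimensional projection of a predictor $X\in\mathbb R^p$ that keeps all the information about a response $Y$. In a heterogeneous population, each latent cluster may need its own projection. Yan et al. (2025) estimate these projections by a penalized EM algorithm, and their Theorem 4.1 bounds the error of every iterate.

Their proof, the only one we know, follows the population-to-sample approach of Balakrishnan et al. (2017), as developed for sparse mixtures by Cai et al. (2019) and Wang et al. (2024). It differentiates the population EM operator to obtain a contraction, and then bounds the distance between the sample and population operators uniformly. The second step uses symmetrization, a contraction principle, the inequality of Adamczak (2008) and generic chaining (Dirksen, 2015).

Alternatively, one can compare the sample operator at the current iterate with the sample operator at the truth. Dhawan et al. (2023) and Bing et al. (2025) work directly with sample operators in unpenalized problems. The second paper is the closest to ours: it uses the same comparison and controls it through uniform convergence of derivatives. We use convexity instead.

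**Contributions.**

- **A Convex Majorant:** We bound the change in each posterior weight by a convex function of the parameter error, with a small second moment. Convexity reduces every supremum to a maximum over one finite set. No population operator away from the truth, chaining argument or singular-vector perturbation theorem is needed.
- **A Sharper Rate:** The proof allows a smaller penalty, which gives the statistical error $\sqrt{(s\log p+\log n)/n}$.
- **A Corrected Signal Condition:** We state the separation that the argument needs, with a threshold that can be met. We also show that the printed condition alone cannot replace it.

Apart from standard properties of sub-Gaussian variables, the proof uses only Bernstein's inequality, the volume bound for nets and the Eckart–Young theorem.

## 2. Mixture of Principal Fitted Components

We use the setting of Section 4 of Yan et al. (2025). The vectors $f_i=f(Y_i)\in\mathbb R^q$ are fixed, and

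$$X_i=\Gamma^*_{W_i}f_i+Z_i,\qquad \Pr(W_i=w)=\pi_w^*\ \ (w=1,2),\qquad Z_i\sim\mathcal N(0,I_p),\tag{1}$$

with all $W_i$ and $Z_i$ independent. The true parameter $\theta^*=(\pi_1^*,\Gamma_1^*,\Gamma_2^*)$ satisfies

$$c_\pi<\pi_1^*<1-c_\pi,\qquad \|\mathrm{vec}(\Gamma_w^*)\|_0\le sq,\qquad \|\Gamma_w^*\|_F\le M_b,$$

where $1\le s<p/(3q)$. The ranks $d_w=\mathrm{rank}(\Gamma_w^*)\ge1$ are known.

Write $\mathbb P_n$ for the average over $i=1,\dots,n$, and put $\Sigma_f=\mathbb P_nf_if_i^T$. For $\theta=(\pi_1,\Gamma_1,\Gamma_2)$ and $\pi_2=1-\pi_1$, the posterior weights are

$$\gamma_{iw}(\theta)\propto\pi_w\exp(-\|X_i-\Gamma_wf_i\|^2/2),\qquad \gamma_{i1}(\theta)+\gamma_{i2}(\theta)=1.$$

Define

$$\hat\pi_w(\theta)=\mathbb P_n\gamma_{iw}(\theta),\qquad \hat U_w(\theta)=\mathbb P_n\gamma_{iw}(\theta)X_if_i^T,\qquad \hat\Sigma_w(\theta)=\mathbb P_n\gamma_{iw}(\theta)X_iX_i^T.$$

Since $\gamma_{iw}(\theta^*)=\Pr(W_i=w\mid X_i)$, their expectations at $\theta^*$ are

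$$\pi_w^*,\qquad U_w^*=\pi_w^*\Gamma_w^*\Sigma_f,\qquad \Sigma_w^*=\pi_w^*(I_p+\Gamma_w^*\Sigma_f\Gamma_w^{*T}).\tag{2}$$

The target is $B_w^*=(\Sigma_w^*)^{-1}U_w^*$. Multiplying both sides by $\Sigma_w^*$ verifies that

$$\Gamma_w^*=B_w^*K_w,\qquad K_w=\Sigma_f^{-1}+\Gamma_w^{*T}\Gamma_w^*.\tag{3}$$

Thus $B_w^*$ and $\Gamma_w^*$ have the same column space and the same nonzero rows, of which there are at most $sq$. Let $P_w^*$ be the orthogonal projector onto that column space.

## 3. Group-Penalized EM Algorithm

The theorem concerns Algorithm 4 of Yan et al. (2025), with the noise variance fixed at 1 as in their analysis. It starts from $\hat\theta^{(0)},\hat B_1^{(0)},\hat B_2^{(0)}$, whose error is

$$\mathcal E_0=|\hat\pi_1^{(0)}-\pi_1^*|\vee\max_w\|\hat\Gamma_w^{(0)}-\Gamma_w^*\|_F\vee\max_w\|\hat B_w^{(0)}-B_w^*\|_F.$$

Let $\|B\|_{2,1}$ be the sum of the Euclidean norms of the rows of $B$, and let $\langle A,B\rangle=\mathrm{tr}(A^TB)$. Iteration $t+1$ has three steps for each $w$.

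1. Evaluate $\hat\pi_w,\hat U_w,\hat\Sigma_w$ at $\hat\theta^{(t)}$, and set $\hat\pi_w^{(t+1)}=\hat\pi_w$.
2. Let $\hat B_w^{(t+1)}$ minimize $\frac12\langle B,\hat\Sigma_wB\rangle-\langle\hat U_w,B\rangle+\lambda^{(t+1)}\|B\|_{2,1}$.
3. Set $\hat\Gamma_w^{(t+1)}=P_w^{(t+1)}\hat U_w(\hat\pi_w\Sigma_f)^{-1}$.

Here $P_w^{(t)}$ projects onto the leading $d_w$ left singular vectors of $\hat B_w^{(t)}$. If that matrix has rank below $d_w$, a case the source leaves unspecified, we keep only the vectors with nonzero singular value. A minimizer in step 2 exists, because the smooth part equals $\frac12\mathbb P_n\gamma_{iw}\|f_i-B^TX_i\|^2$ up to a constant.

The penalty follows a recursion of the kind used by Yi and Caramanis (2015):

$$\lambda^{(0)}=(a\mathcal E_0+\zeta)/\sqrt s,\qquad \lambda^{(t+1)}=\kappa\lambda^{(t)}+\zeta/\sqrt s.\tag{4}$$

Yan et al. take $\zeta=C_\lambda\epsilon_n$, where

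$$\epsilon_n=\sqrt{sq^3(\log n)^2\log p/n}.$$

In their paper, as here, the proof determines the tuning constants $a$ and $C_\lambda$.

## 4. Theory

### 4.1. Preliminary

The subspace error is $\mathcal D_w^{(t)}=\|P_w^{(t)}-P_w^*\|_F/\sqrt{2d_w}$. Put

$$\rho_i=\|(\Gamma_1^*-\Gamma_2^*)f_i\|,\qquad \Omega^2=\mathbb P_n\rho_i^2,\qquad \omega=\mathbb P_ne^{-\rho_i^2/8},\qquad \delta=\sqrt{\frac{sq^3\log p+\log n}{n}}.$$

The quantity $\Omega$ is the signal strength of Yan et al. The overlap $\omega$ is the average Bhattacharyya coefficient of the two components.

The letter $c$ denotes positive constants depending only on $\kappa$ and on $c_0,M_1,M_2,M_4$ below. The symbols $C,C_E,C_0,C_*$ denote numbers of the form $c(1+M_b)^m$, with $m$ an absolute constant. The values of $c$ and $C$ may change between occurrences. We assume $n\ge10$.

### 4.2. Main Results

The following conditions are those of Yan et al. (2025), with the restrictions that we do not need removed.

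- **(C1)** The eigenvalues of $\Sigma_f$ lie in $[M_1,M_2]$, and $M_3\le\|f_i\|\le M_4$ for all $i$, where the $M_j$ are positive constants.
- **(C2)** For a constant $c_0\in(0,c_\pi)$ we have $\mathcal E_0<c_\pi-c_0$. Also $\|\hat\Gamma_w^{(0)}-\Gamma_w^*\|_{2,1}\le8q\sqrt s\,\|\hat\Gamma_w^{(0)}-\Gamma_w^*\|_F$.
- **(C3)** $\sigma_{d_w}(B_w^*)\ge M_5\ge\epsilon_n$ for a constant $M_5>0$.
- **(C4)** $\Omega\ge C_1$, for a threshold that may depend on $c_0,M_b,M_1,\dots,M_4$.
- **(C5)** $n>C_3sq^3\log p$, with $C_3$ large enough.

Taking the trace of $\Sigma_f$ in (C1) gives $q\le M_4^2/M_1$, so factors of $q$ can be absorbed into $c$.

The original (C2) implies ours. Its radius $r\Omega$ is below $c_\pi-c_0$. Its cone consists of the vectors $u$ satisfying

$$\|u_{J^c}\|_1\le(\sqrt{sq}+2q\sqrt{3s})\|u_J\|+\sqrt{sq}\|u\|$$

for some set $J$ of size $3sq$, and these have $\|u\|_1\le(2+3\sqrt3)q\sqrt s\|u\|$.

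Condition (C4) needs a comment. Section D.1 of Yan et al. replaces the rank-one matrix $f_if_i^T$ by a multiple of $\Sigma_f$ in a lower bound. At the true parameter, that step asserts

$$\min_i\rho_i\ge\nu\Omega\quad\text{for a constant }\nu>0.\tag{5}$$

For $q=1$, (C1) gives (5) with $\nu=M_3/\sqrt{M_2}$. For $q\ge2$, it is an additional assumption. Our theorem requires only that $\omega$ be small, which permits some $\rho_i$ to vanish.

**Theorem 4.1.** *Fix $\kappa\in(0,1/2)$ and assume (C1) and (C2). There are constants $C_0$ and $C_*$ with the following property. Take $a=1/C_0$ in (4), and suppose that*

$$\omega\le1/C_*,\qquad \delta\sqrt{\log n}\le1/C_*,\qquad C_*\delta\le\zeta\le1/C_*.\tag{6}$$

*Then, with probability at least $1-9/n$, for all $t\ge0$ and $w=1,2$,*

$$\|\hat B_w^{(t)}-B_w^*\|_F\le\kappa^t\mathcal E_0+C_*\zeta,\qquad \mathcal D_w^{(t)}\le\frac{2(\kappa^t\mathcal E_0+C_*\zeta)}{\sigma_{d_w}(B_w^*)}.$$

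The starting values may depend on the data. The smallest penalty, $\zeta=C_*\delta$, gives the sharper rate announced in Section 1. The original penalty gives the original conclusions.

**Corollary 4.2 (Theorem 4.1 of Yan et al.).** *Assume (C1)–(C3), (C5), and one of the following:*

1. *$q=1$, and (C4) holds with $C_1=\sqrt{8M_2\log C_*}/M_3$;*
2. *(5) holds, and (C4) holds with $C_1=\nu^{-1}\sqrt{8\log C_*}$;*
3. *$\omega\le1/C_*$.*

*Take $a=1/C_0$ and $\zeta=C_\lambda\epsilon_n$, with $C_\lambda=1/(C_*M_5)$. Then, with probability at least $1-9/n$, for all $t$ and $w$,*

$$\|\hat B_w^{(t)}-B_w^*\|_F\lesssim\kappa^t\mathcal E_0+\sqrt{\frac{sq^3(\log n)^2\log p}{n}}.\tag{7}$$

*On the same event, for $t\ge(-\log\kappa)^{-1}\log(n\mathcal E_0)$, both $\|\hat B_w^{(t)}-B_w^*\|_F$ and $\mathcal D_w^{(t)}$ are $O(\epsilon_n)$. If $\epsilon_n\to0$, any fixed $C_\lambda>0$ works for large $n$.*

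The size of $C_1$ matters. Every parameter satisfies $\Omega\le2\sqrt{M_2}M_b$, so a larger threshold would make the printed theorem true only because its hypotheses could never hold. Our threshold grows like $\sqrt{\log M_b}$, while $\Omega$ can be of order $M_b$.

The next result shows that, for $q\ge2$, some condition beyond (C4) is unavoidable. The bound (7) can fail even at the largest possible value of $\Omega$.

**Proposition 4.3.** *For every $q\ge2$ and $M_b>0$, there is a model with $\Omega=2\sqrt{M_2}M_b$ that satisfies (C1), (C3) and (C5) along a sequence $n\to\infty$ and has the following property. Fix $\kappa\in(0,1/2)$ and $a,C_\lambda>0$, and let $\zeta=C_\lambda\epsilon_n$. There are starting values arbitrarily close to the truth, satisfying the original (C2), such that for every $M>0$ some fixed $t$ satisfies*

$$\Pr\{\|\hat B_1^{(t)}-B_1^*\|_F>M(\kappa^t\mathcal E_0+\epsilon_n)\}\to1.$$

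## 5. Discussion

The posterior weights are not convex in $\theta$, but an upper bound on their change is all that the iteration needs. A convex upper bound gives contraction and uniformity together. The proof's one logarithmic truncation then multiplies the current error, so it affects the sample-size condition and not the final rate.

We have not optimized the polynomial dependence on $M_b$. Like the original theorem, our result concerns two clusters with known isotropic noise.

---

Section A derives the theorem from two lemmas, which are proved in Sections B and C. Section D proves two elementary facts used along the way. Section E gives the counterexample and is not needed for the theorem.

## A. Proof of Theorem 4.1

### A.1. Two key lemmas

Put

$$\mu=1+M_2M_b^2,\qquad k=\lceil(8\mu/c_0)^2\rceil sq^2,\qquad r_0=c_\pi-c_0/2<1/2.$$

Then $64sq^2\le k\le Cs$. By (2), $c_0I\preceq\Sigma_w^*\preceq\mu I$ and $\|B_w^*\|_F\le M_2M_b$.

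On $\mathbb R^{p\times q}$ define a norm and its dual by

$$N(A)=\|A\|_F\vee\frac{\|A\|_{2,1}}{\sqrt k},\qquad N^*(G)=\sup_{N(A)\le1}\langle G,A\rangle.$$

We have $N^*(G)\le\|G\|_F$. If $A$ has at most $k$ nonzero rows, then $N(A)=\|A\|_F$.

We measure the error of a parameter, and the errors of the statistics computed from it, by

$$\begin{aligned}
\mathcal E(\theta)&=|\pi_1-\pi_1^*|\vee\max_wN(\Gamma_w-\Gamma_w^*),\\
\mathcal R_w(\theta)&=|\hat\pi_w(\theta)-\pi_w^*|\vee N^*\big(\hat U_w(\theta)-U_w^*\big)\vee N^*\big(\hat U_w(\theta)-\hat\Sigma_w(\theta)B_w^*\big),\\
\mathcal Q_w(\theta)&=\sup_{N(A)\le1}N^*\big((\hat\Sigma_w(\theta)-\Sigma_w^*)A\big).
\end{aligned}$$

**Lemma A.1 (E-step).** *Suppose $\alpha:=\omega^{1/8}+\delta\sqrt{\log n}\le1$. There is a constant $C_E$ such that, with probability at least $1-9/n$, for both $w$ and all $\theta$ with $\mathcal E(\theta)\le r_0$,*

$$\mathcal R_w(\theta)\le C_E\{\alpha\mathcal E(\theta)+\delta\},\qquad \mathcal Q_w(\theta)\le C_E\sqrt\alpha.$$

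**Lemma A.2 (M-step).** *There is a constant $C_0\ge1$ with the following property. Let $0<\eta\le r_0$, and suppose that $\mathcal R_w(\theta)\le\eta$ and $\mathcal Q_w(\theta)\le c_0/2$ for both $w$. Then one iteration from $\theta$ with penalty $\lambda=\eta/\sqrt s$ returns $\theta^+,\hat B_1,\hat B_2$ satisfying*

$$\mathcal E(\theta^+)\vee\max_w\|\hat B_w-B_w^*\|_F\le C_0\eta.$$

### A.2. Proof of the theorem

Choose $C_*\ge2C_0$ so large that (6) implies

$$\alpha\le1,\qquad C_E\sqrt\alpha\le c_0/2,\qquad C_EC_0\alpha\le\kappa,\qquad C_E\delta\le\zeta,\qquad 2C_0\zeta\le c_0/2.$$

A number of the form $c(1+M_b)^m$ suffices. Put $\eta_t=\sqrt s\lambda^{(t)}$. By (4) and (C2),

$$C_0\eta_t\le\kappa^t\mathcal E_0+2C_0\zeta\le r_0.\tag{8}$$

On the event of Lemma A.1, we show by induction that

$$\mathcal E(\hat\theta^{(t)})\vee\max_w\|\hat B_w^{(t)}-B_w^*\|_F\le C_0\eta_t.\tag{9}$$

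At $t=0$ the left side equals $\mathcal E_0$, by (C2) and $k\ge64sq^2$, so (9) holds. If (9) holds at $t$, then (8) and Lemma A.1 give $\mathcal Q_w(\hat\theta^{(t)})\le c_0/2$ and

$$\mathcal R_w(\hat\theta^{(t)})\le C_E(\alpha C_0\eta_t+\delta)\le\kappa\eta_t+\zeta=\eta_{t+1}\le r_0.$$

Lemma A.2 now gives (9) at $t+1$. The first bound of the theorem follows from (8) and (9), and the second from Lemma D.2. ∎

### A.3. Proof of Corollary 4.2

Case 1 is a special case of case 2. Case 2 implies case 3, because (5) gives $\omega\le e^{-\nu^2\Omega^2/8}$.

By (C3), $\zeta\le1/C_*$. Since $sq^3\log p\ge1$, we also have

$$\delta^2\le\frac{2\epsilon_n^2}{\log n},\qquad \delta^2\log n\le\frac{M_5^2}{\log n}+\frac{(\log n)^2}{n}.$$

The remaining inequalities in (6) therefore hold once $n$ exceeds a constant, which (C5) ensures. Theorem 4.1 gives (7). For the stated range of $t$ we have $\kappa^t\mathcal E_0\le1/n\le\epsilon_n$, and (C3) gives the subspace bound.

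If $\epsilon_n\to0$, then $C_\lambda\epsilon_n\le1/C_*$ eventually holds for any fixed $C_\lambda>0$, and the same argument applies. ∎

## B. Proof of Lemma A.1

We write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and use $\|\xi\xi'\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\xi'\|_{\psi_2}$. For a fixed matrix $A$ with columns $A_l$,

$$\|A^TX_i\|\le M_bM_4\|A\|_F+\sum_{l\le q}|A_l^TZ_i|.$$

Hence $\|A^TX_i\|$ has $\psi_2$-norm at most $C\|A\|_F$.

### B.1. Concentration at the true parameter

For each $w$, apply Lemma D.1 with $m=0$ and $L=C$ to the centered versions of

$$\gamma_{iw}(\theta^*),\qquad \gamma_{iw}(\theta^*)\langle A^TX_i,f_i\rangle,\qquad \gamma_{iw}(\theta^*)\langle A^TX_i,A'^TX_i\rangle.$$

These functions are affine in each matrix argument. Outside an event of probability $6/n$, the three quantities

$$\hat\pi_w(\theta^*)-\pi_w^*,\qquad N^*(\hat U_w(\theta^*)-U_w^*),\qquad \mathcal Q_w(\theta^*)$$

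are at most $C\delta$ for both $w$. The first bound is two-sided, because the two errors sum to zero. Since $U_w^*=\Sigma_w^*B_w^*$ and $N(B_w^*)\le C$, we obtain

$$\mathcal R_w(\theta^*)\vee\mathcal Q_w(\theta^*)\le C\delta.\tag{10}$$

### B.2. A convex majorant for the weights

Let $\ell(y)=1/(1+e^{-y})$. Define the log-odds $L_i(\theta)$ of the true label by $\gamma_{iW_i}(\theta)=\ell(L_i(\theta))$, and put $L_i^*=L_i(\theta^*)$.

Suppose $W_i=1$. With $m_i=(\Gamma_1^*-\Gamma_2^*)f_i$ and $v_w=(\Gamma_w-\Gamma_w^*)f_i$, expanding the squares gives

$$\begin{aligned}
L_i^*&=\log(\pi_1^*/\pi_2^*)+\rho_i^2/2+Z_i^Tm_i,\\
L_i(\theta)-L_i^*&=\log\frac{\pi_1\pi_2^*}{\pi_2\pi_1^*}+Z_i^T(v_1-v_2)-m_i^Tv_2+\frac{\|v_2\|^2-\|v_1\|^2}{2}.
\end{aligned}$$

For $W_i=2$, exchange the labels. The first identity yields

$$\mathrm Ee^{-L_i^*/2}=2\sqrt{\pi_1^*\pi_2^*}\,e^{-\rho_i^2/8}\le e^{-\rho_i^2/8}.\tag{11}$$

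Now let $0<\mathcal E=\mathcal E(\theta)\le r_0$, so that $\pi_1,\pi_2\ge c_0/2$ and $2\mathcal E\le1$. The matrix

$$H_\theta=\frac{(\Gamma_1-\Gamma_1^*)-(\Gamma_2-\Gamma_2^*)}{2\mathcal E}$$

satisfies $N(H_\theta)\le1$. Since $\|v_w\|\le M_4\mathcal E$, the second identity gives

$$|L_i(\theta)-L_i^*|\le2\mathcal E\,g_i(H_\theta),\qquad\text{where } g_i(H)=|Z_i^THf_i|+c(1+\rho_i).$$

For $x\ge0$ define

$$\Phi_i(x)=\int_0^x\ell(u-L_i^*)\,du.$$

This function is increasing and convex, and it vanishes at 0. Because $\ell'(y)\le\ell(-y)$, we have $\ell'(L_i^*\pm u)\le\ell(u-L_i^*)$ for $u\ge0$. Integrating, and then using convexity with $2\mathcal E\le1$, gives the main inequality:

$$D_i(\theta):=|\gamma_{iw}(\theta)-\gamma_{iw}(\theta^*)|\le\Phi_i\big(2\mathcal E\,g_i(H_\theta)\big)\le2\mathcal E\,\Phi_i\big(g_i(H_\theta)\big).\tag{12}$$

The left side does not depend on $w$, and $H\mapsto\Phi_i(g_i(H))$ is convex.

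Since $\ell(y)\le1\wedge e^{y/8}$, we have both $\Phi_i(x)\le x$ and $\Phi_i(x)\le8e^{(x-L_i^*)/8}$. Fix $H$ with $\|H\|_F\le4$. The first bound and $\rho_i\le2M_bM_4$ give $\|\Phi_i(g_i(H))\|_{\psi_2}\le C$. The second bound, Cauchy–Schwarz and (11) give

$$\mathrm E\,\Phi_i(g_i(H))^2\le64\big(\mathrm Ee^{g_i(H)/2}\,\mathrm Ee^{-L_i^*/2}\big)^{1/2}\le c\,e^{c\rho_i-\rho_i^2/16}\le c\,e^{-\rho_i^2/32}.\tag{13}$$

### B.3. Stability of the statistics

Let $T_i=1+\|f_i\|+\|B_1^{*T}X_i\|+\|B_2^{*T}X_i\|$, so that $\|T_i\|_{\psi_2}\le C$. Outside an event of probability $1/n$, we have $\max_iT_i\le\bar T:=C\sqrt{\log n}$.

Apply Lemma D.1 to the separately convex functions

$$h_i(H,A)=\Phi_i(g_i(H))\,(1+\|A^TX_i\|)\,(T_i\wedge\bar T).$$

We may take $L=C\sqrt{\log n}$. Cauchy–Schwarz and (13) give $\mathrm Eh_i\le Ce^{-\rho_i^2/64}$, so Jensen's inequality allows $m=C\omega^{1/8}$. Together with (12), this gives

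$$\mathbb P_n\big[D_i(\theta)(1+\|A^TX_i\|)T_i\big]\le C\alpha\,\mathcal E(\theta)\tag{14}$$

for all $A$ with $N(A)\le1$ and all $\theta$ with $\mathcal E(\theta)\le r_0$.

The quantities $\hat\pi_w$, $\langle A,\hat U_w\rangle$ and $\langle A,\hat U_w-\hat\Sigma_wB_w^*\rangle$ are the averages of $\gamma_{iw}$ multiplied by

$$1,\qquad \langle A^TX_i,f_i\rangle,\qquad \langle A^TX_i,f_i-B_w^{*T}X_i\rangle,$$

respectively. Replacing $\theta^*$ by $\theta$ changes each of them by at most the left side of (14). With (10), this proves the bound on $\mathcal R_w$.

For $\mathcal Q_w$, put $\tau=\alpha^{-1/2}$ and apply Lemma D.1 to the convex functions $(\|A^TX_i\|^2-\tau)_+$. They are bounded by both $\|A^TX_i\|^2$ and $\|A^TX_i\|^4/\tau$, so we may take $L=C$ and $m=C/\tau$. Using $D_i\le1$, (14) and $\delta\le\alpha\le1$, we get, for $N(A)\le1$,

$$\mathbb P_nD_i(\theta)\|A^TX_i\|^2\le\tau\,\mathbb P_nD_i(\theta)+\mathbb P_n(\|A^TX_i\|^2-\tau)_+\le C(\tau\alpha+\tau^{-1}+\delta)\le C\sqrt\alpha.$$

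Since $2|\langle A^TX_i,A'^TX_i\rangle|\le\|A^TX_i\|^2+\|A'^TX_i\|^2$, this and (10) prove the bound on $\mathcal Q_w$.

We have excluded nine events, each of probability at most $1/n$. ∎

## C. Proof of Lemma A.2

The argument is deterministic, and we drop the index $w$. Its first two steps follow the standard Lasso analysis (Bickel et al., 2009; Lounici et al., 2011).

### C.1. Error of $\hat B$

Put $\Delta=\hat B-B^*$ and $G=\hat U-\hat\Sigma B^*$. Optimality gives

$$G-\hat\Sigma\Delta=\lambda S,\tag{15}$$

where $S$ is a subgradient of $\|\cdot\|_{2,1}$ at $\hat B$. As $B^*$ has at most $sq$ nonzero rows,

$$\langle S,\Delta\rangle\ge\|\hat B\|_{2,1}-\|B^*\|_{2,1}\ge\|\Delta\|_{2,1}-2\sqrt{sq}\|\Delta\|_F.$$

Take the inner product of (15) with $\Delta$ and use $N^*(G)\le\eta=\lambda\sqrt s$. This gives

$$\langle\Delta,\hat\Sigma\Delta\rangle+\lambda\|\Delta\|_{2,1}\le3\sqrt q\,\eta\,N(\Delta).$$

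Since $\hat\Sigma\succeq0$ and $k\ge64sq$, it follows that $\|\Delta\|_{2,1}/\sqrt k\le\frac38N(\Delta)$. Hence $N(\Delta)=\|\Delta\|_F$. The bounds $\Sigma^*\succeq c_0I$ and $\mathcal Q\le c_0/2$ now give $\langle\Delta,\hat\Sigma\Delta\rangle\ge\frac{c_0}{2}\|\Delta\|_F^2$, and so

$$\|\Delta\|_F\le6\sqrt q\,\eta/c_0.\tag{16}$$

### C.2. Sparsity of $\hat B$

By (15), (16), $\mu\ge1$ and $c_0<1/2$,

$$\lambda N^*(S)\le\eta+(\mu+c_0/2)\|\Delta\|_F<8\mu\sqrt q\,\eta/c_0\le\lambda\sqrt k.$$

Each nonzero row of $\hat B$ corresponds to a row of $S$ of norm 1. If there were $k$ such rows, testing $S$ against its restriction to them would give $N^*(S)\ge\sqrt k$. Thus $\hat B$ has fewer than $k$ nonzero rows.

### C.3. Error of $\hat\Gamma$

The range of the projector $P$ lies in the column space of $\hat B$. For every $F\in\mathbb R^{p\times q}$, the matrix $PF$ therefore has fewer than $k$ nonzero rows, and

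$$\|PF\|_F^2=\langle F,PF\rangle\le N^*(F)\|PF\|_F.$$

In particular, $\|P(\hat U-U^*)\|_F\le\eta$. By (2) and (3),

$$\hat\Gamma-\Gamma^*=\frac{1}{\hat\pi}P(\hat U-U^*)\Sigma_f^{-1}+\frac{\pi^*-\hat\pi}{\hat\pi}P\Gamma^*-(I-P)B^*K.$$

Since $\hat\pi\ge\pi^*-r_0\ge c_0/2$, the first two terms have Frobenius norm at most $C\eta$. So does the third, by Lemma D.2, (16) and $\|K\|_2\le M_1^{-1}+M_b^2$.

Finally, $\hat\Gamma-\Gamma^*$ has at most $2k$ nonzero rows, so $N(\hat\Gamma-\Gamma^*)\le\sqrt2\|\hat\Gamma-\Gamma^*\|_F\le C\eta$. Together with (16) and $|\hat\pi-\pi^*|\le\eta$, this proves the lemma. ∎

## D. Ancillary Lemmas

The first lemma uses the familiar reduction to a convex hull of sparse vectors (Rudelson and Zhou, 2012; Plan and Vershynin, 2013), a version of which also appears in Yan et al.

We use Bernstein's inequality in the following form (Vershynin, 2018, Theorem 2.8.1, after centering). If the $\xi_i$ are independent with $\|\xi_i\|_{\psi_1}\le L$, then for $x>0$ and an absolute constant $c$,

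$$\Pr\big\{\mathbb P_n(\xi_i-\mathrm E\xi_i)>cL(\sqrt{x/n}+x/n)\big\}\le2e^{-x}.$$

**Lemma D.1.** *Let $h_1,\dots,h_n$ be independent random functions of two $p\times q$ matrices, each convex in either argument when the other is fixed. Suppose that $\delta\le1$ and that, for all fixed $A,A'$ of Frobenius norm at most 4,*

$$\|h_i(A,A')\|_{\psi_1}\le L,\qquad \mathbb P_n\mathrm Eh_i(A,A')\le m.$$

*Then, with probability at least $1-1/n$,*

$$\sup_{N(A),N(A')\le1}\mathbb P_nh_i(A,A')\le m+CL\delta.$$

*Proof.* For each set $J$ of $k\wedge p$ rows, let $\mathcal B_J$ be the Frobenius unit ball of the matrices supported on $J$. By the volume bound, it contains a $1/2$-net $V_J$ with at most $5^{kq}$ points. Iterating $\mathcal B_J\subset V_J+\frac12\mathcal B_J$ gives $\mathcal B_J\subset2\,\mathrm{conv}(V_J)$. Put $V=4\bigcup_JV_J$, so that

$$\log|V|\le k\log p+kq\log5\le Cs\log p.$$

Let $N(A)\le1$. Order the rows of $A$ by decreasing norm, and write $A=\sum_jA^{(j)}$ using consecutive blocks of $k$ rows, the last possibly shorter. For $j\ge2$, each row of $A^{(j)}$ has norm at most $\|A^{(j-1)}\|_{2,1}/k$. Hence

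$$\sum_j\|A^{(j)}\|_F\le\|A\|_F+\|A\|_{2,1}/\sqrt k\le2,$$

and $A\in2\,\mathrm{conv}(\bigcup_J\mathcal B_J)\subset\mathrm{conv}(V)$.

By separate convexity, the supremum is at most the maximum over $V\times V$. Apply Bernstein's inequality at each pair with $x=\log(2n|V|^2)\le Cn\delta^2$, and take a union bound. ∎

**Lemma D.2.** *Let $B^*$ have rank $d$ and column projector $P^*$. For any $\hat B$, let $P$ be its leading projector as defined in Section 3. Then*

$$\|(I-P)B^*\|_F\le2\|\hat B-B^*\|_F,\qquad \|P-P^*\|_F\le\frac{2\sqrt2\,\|\hat B-B^*\|_F}{\sigma_d(B^*)}.$$

*Proof.* By the Eckart–Young theorem, $P\hat B$ is a best Frobenius approximation to $\hat B$ of rank at most $d$. Hence $\|(I-P)\hat B\|_F\le\|\hat B-B^*\|_F$, and the triangle inequality gives the first bound. Since $\mathrm{rank}(P)\le d$,

$$\|P-P^*\|_F^2\le2\{d-\mathrm{tr}(PP^*)\}=2\|(I-P)P^*\|_F^2\le\frac{2\|(I-P)B^*\|_F^2}{\sigma_d(B^*)^2},$$

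which gives the second. ∎

## E. Proof of Proposition 4.3

The example makes the two clusters coincide on part of the design. There EM fits two components to a single Gaussian, a situation in which it is known to converge slowly (Wu and Zhou, 2019; Dwivedi et al., 2020).

**The model.** Fix $s=1$ and $p>3q$, and let $n\to\infty$ through multiples of $2q$. Let $f_i$ cycle through the signed coordinate vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_q$. Let $\mathbf u$ be the first coordinate vector of $\mathbb R^p$, write $b=M_b$, and take

$$\pi_1^*=1/2,\qquad \Gamma_1^*=-\Gamma_2^*=b\,\mathbf u\mathbf e_1^T.$$

Then $M_1=M_2=1/q$, $M_3=M_4=1$ and $\Omega=2\sqrt{M_2}M_b$. By (3), $B_1^*=-B_2^*=b(q+b^2)^{-1}\mathbf u\mathbf e_1^T$. Conditions (C3) and (C5) hold for large $n$.

**The limiting iteration.** For $0<x\le1/2$, put $v_x=b\mathbf e_1+x\mathbf e_2$ and $\theta_x=(1/2,\mathbf uv_x^T,-\mathbf uv_x^T)$. Then

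$$\gamma_{i1}(\theta_x)=\tfrac12\{1+\tanh(X_{i1}v_x^Tf_i)\}.$$

The coordinate $X_{i1}$ is symmetric, and the other coordinates are independent standard normals. Observations with $f_i=\pm\mathbf e_1$ receive their true posterior weights. Therefore

$$\mathrm E\hat\pi_1(\theta_x)=\tfrac12,\qquad \mathrm E\hat\Sigma_1(\theta_x)=\tfrac12\mathrm{diag}(1+b^2/q,1,\dots,1),\qquad \mathrm E\hat U_1(\theta_x)=\frac{\mathbf uv_{x'}^T}{2q},$$

where $x'=\mathrm E[\xi\tanh(x\xi)]$ and $\xi\sim\mathcal N(0,1)$. For $y\ge0$ we have $y-y^3/3\le\tanh y\le y$, so $3x/4\le x-x^3\le x'\le x$.

With these expected statistics and a penalty $\lambda\le b/(4q)$, step 2 of the algorithm returns

$$B_1=\Big(1-\frac{2q\lambda}{\|v_{x'}\|}\Big)\frac{\mathbf uv_{x'}^T}{q+b^2}.$$

The factor in parentheses is at least $1/2$. By symmetry $B_2=-B_1$, and step 3 returns $\theta_{x'}$.

**The sample iteration.** Start from $\theta_{x_0}$ and $\hat B_w^{(0)}=B_w^*$, so that $\mathcal E_0=x_0$. Each $\hat\Gamma_w^{(0)}-\Gamma_w^*$ has one nonzero entry, so the original (C2) holds for all small $x_0$. Take also $x_0\le\frac12\wedge b/(4qa)$. The penalties then converge to $a\kappa^tx_0\le b/(4q)$.

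As $p$ is fixed, the uniform law of large numbers applies to $\hat\pi_w,\hat U_w,\hat\Sigma_w$ on compact parameter sets. The update is continuous at the limiting statistics, because the covariance is positive definite and $B_w$ has rank exactly one. By induction, each fixed iterate converges in probability to the limiting iterate above.

For $t\ge1$, the $(1,2)$ entry of $\hat B_1^{(t)}-B_1^*$ thus has a limit of at least

$$\frac{(3/4)^tx_0}{2(q+b^2)}.$$

This exceeds $M\kappa^tx_0$ for a large fixed $t$, while $\epsilon_n\to0$. ∎

A diagonal argument gives the same failure with $p\to\infty$ slowly. Requiring $M_5$ to be large does not remove it. Replacing $(f_i,\Gamma_w^*)$ by $(rf_i,\Gamma_w^*/r)$ preserves the data and the identity $\Omega=2\sqrt{M_2}M_b$, while multiplying $B_w^*$ by $r$, and the same argument applies.
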